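\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\Var}{Var}

\title{Penalization of reflected BSDEs with default time and regulated barrier: Random multipliers at predictable jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the modified penalization scheme for a reflected BSDE with default time and regulated barrier. The data are square integrable, and the driver is stochastic Lipschitz with a bounded integrated coefficient. We show that the scheme reproduces each left jump of the reflecting process $K$ only up to a random multiplier. Along subsequences, the squared $\mathcal H^2$ error of the Brownian integrand converges to the expected sum of the squared jumps, weighted by the conditional variances of the multipliers. The default integrand always converges. The limit laws of the multipliers have mean one and are new better than used in expectation, and there is one barrier for which every such law occurs along a subsequence. For ordinary penalization at the first passage time of a non-degenerate It\^o process with continuous volatility and pathwise bounded drift, the limit law is that of the exit time of planar Brownian motion from a disc, with variance $1/2$. A suitable enlargement of the scheme's array of stopping times restores convergence in $\mathcal H^2$.
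\end{abstract}

\noindent\textbf{Keywords:} Reflected BSDEs, regulated barrier, default time, penalization, stable convergence, NBUE distributions.

\section{Introduction}

Non-linear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}, and reflected ones (RBSDEs) to El Karoui et al.\ \cite{EK}. One of the constructions in \cite{EK} replaces the constraint $Y\ge L$ by the penalty $n(L-Y^n)^+$. If the barrier $L$ is continuous, every component of the penalized solution converges in its natural norm. In particular $Z^n\to Z$ in $\mathcal H^2$, which in finance means that the gains of the hedging strategies converge in mean square.

Less is known for discontinuous barriers. Arguments based on Peng's monotonic limit theorem \cite{Peng} give $Z^n\to Z$ weakly in $\mathcal H^2$, and strongly in $L^p(dt\otimes d\PP)$ for $p<2$; see \cite{LX,PX}, and \cite{Ess} for Poisson noise. Barriers without right continuity were treated by Grigorova et al.\ \cite{G17,G20}. For regulated barriers, Klimsiak, Rzymowski and S{\l}omi\'nski \cite{KRS} introduced a \emph{modified} penalization, which also enforces the constraint exactly on a finite array $J_n$ of stopping times. They again obtain the exponents $p<2$, and they reach $p=2$ when the reflecting process $K$ has no left jumps.

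Elmansouri and El Otmani \cite{EE} use this scheme in the filtration of a Brownian motion and a default time $\tau$. The proof of their Theorem 2 asserts uniform convergence of $Y^n$, and $L^2$ convergence of both integrands $(Z^n,U^n)$, for every regulated barrier. In their model a barrier can drop at the totally inaccessible time $\tau$. It can also drop at a predictable time, such as a first passage default in the sense of \cite{BC}. This leads to our question:
\begin{quote}
\emph{What does the scheme do at a predictable jump, and how does this depend on the way the jump is announced?}
\end{quote}

We assume square integrable data and a stochastic Lipschitz driver whose integrated coefficient $A_T$ is bounded. (In \cite{EE} this bound is imposed only for comparison and non-linear optimal stopping.) We need no monotonicity in the jump variable. With each predictable time $S$ we associate a multiplier $\Xi^n(S)$, which depends only on $S$, $n$ and the array. If $J_n=\emptyset$, it is
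\[
\Xi^n(S)=n\int_0^S\E\big[e^{-n(S-t)}\mid\F_t\big]\,dt .
\]
Let $k_i$ be the left jumps of $K$ and $S_i$ their times. We prove the following.
\begin{enumerate}
\item After an explicit corrector is removed, the scheme converges in all the natural norms. The default integrand $U^n$ needs no corrector (Theorem \ref{expansion}).
\item The scheme replaces $k_i$ by $k_i\Xi^n(S_i)$. Along any subsequence on which the multipliers converge stably, with conditional limit laws $m_i$,
\[
\E\int_0^T|Z^n_s-Z_s|^2ds\ \longrightarrow\ \sum_i\E\big[k_i^2\Var(m_i)\big]\ \le\ \E\sum_ik_i^2 .
\]
This gives a necessary and sufficient condition for convergence at $p=2$ (Theorem \ref{energy}).
\item Each $m_i$ has mean one and is \emph{new better than used in expectation} (NBUE). There is a single barrier for which every such law occurs along a subsequence, so the bound above is sharp (Proposition \ref{nbue} and Theorem \ref{universal}).
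\item The array can be enlarged, independently of the driver and the terminal value, so that $Z^n\to Z$ in $\mathcal H^2$ (Theorem \ref{repair}).
\item Let $J_n=\emptyset$, and consider the first zero of an It\^o process with continuous non-vanishing volatility and pathwise bounded drift. On the event that this zero occurs by time $T$, the whole sequence of multipliers converges stably. The limit has Laplace transform $1/I_0(2\sqrt\lambda)$ and variance $1/2$, whatever the coefficients (Theorem \ref{passage}).
\end{enumerate}
In particular, the convergences of $Y^n$ and $Z^n$ asserted in \cite{EE} fail for a down-and-out digital payoff (Example \ref{digital}). This does not contradict the existence and uniqueness statements of \cite{EE}.

The closest precedent belongs to the general theory of processes. Meyer's approximate Laplacians converge weakly to the increasing process of a potential, and Dellacherie and Dol\'eans-Dade \cite{DD} showed by an example that they need not converge strongly. See \cite{Sio} for a remedy by convex combinations in the discretized version. The possibility of a failure is thus an old observation. To our knowledge, the error formula and the classification of the limit laws are new. The NBUE class comes from reliability theory \cite{BP}, and we reach it by the stopping argument behind Garsia's lemma \cite{DM}. The law in item 5 is also known as the law of an exponential functional of the three-dimensional Bessel process; see \cite{SY}.

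Section \ref{prelim} fixes the notation. Section \ref{problem} presents the scheme and its expansion. Section \ref{laws} identifies the limit laws and the error, and Section \ref{appli} treats first passage times. The Appendix contains the standard estimates that we use.

\section{Preliminaries}\label{prelim}

Fix $T\in(0,\infty)$. Let $B$ be a real Brownian motion, $\tau>0$ a random time and $H_t=\one_{\{\tau\le t\}}$. Let $\mathbb F=(\F_t)_{t\le T}$ be the usual augmentation of the filtration of $(B,H)$, with $\F=\F_T$. As in \cite{EE}, we make the following assumption throughout.

\medskip\noindent\textbf{Hypothesis (H).} $B$ is an $\mathbb F$-Brownian motion, and $M=H-\int_0^\cdot\gamma_sds$ is an $\mathbb F$-martingale for some predictable $\gamma\ge0$.
\medskip

Every square integrable martingale null at $0$ then has the form $\int ZdB+\int UdM$ (\cite{Kus}, \cite[Theorem 1]{EE}). Such a martingale jumps only at $\tau$, and $\PP(\tau=S)=0$ for every predictable time $S\le T$.

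A process is \emph{regulated} if its paths have finite left and right limits. We write $\Delta_-X_t=X_t-X_{t-}$ and $\Delta_+X_t=X_{t+}-X_t$. A finite variation process $F$ with $F_0=0$ splits as $F=F^c+F^d+F^g$, where $F^c$ is continuous and
\[
F^d_t=\sum_{0<s\le t}\Delta_-F_s,\qquad F^g_t=\sum_{0\le s<t}\Delta_+F_s .
\]
We set $F^*=F^c+F^d$. If $F^d=0$, then $dF$ denotes the measure on $[0,T)$ with $dF([0,t))=F_t$. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$ and use three spaces:
\begin{itemize}
\item $\mathcal S^2$: optional regulated $Y$ with $\|Y\|_{\mathcal S^2}^2=\E\sup_t|Y_t|^2<\infty$;
\item $\mathcal H^2$: predictable $Z$ with $\|Z\|_{\mathcal H^2}^2=\E\int_0^TZ_s^2ds<\infty$;
\item $\mathcal M^2_\gamma$: predictable $U$ with $\|U\|_{\mathcal M^2_\gamma}^2=\E\int_0^TU_s^2\gamma_sds<\infty$.
\end{itemize}

We recall three facts from \cite[Chapters IV and VI]{DM}.
\begin{itemize}
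\item[(P1)] The optional projection of a measurable regulated process with integrable supremum is regulated, and the projection commutes with right limits.
\item[(P2)] Let $q$ be a signed random measure on $[0,T]$ and $q^o$ its dual optional projection. Their total variations satisfy $\big\||q^o|([0,T])\big\|_p\le p\big\||q|([0,T])\big\|_p$ for $1\le p<\infty$.
\item[(P3)] A predictable time $S>0$ is announced by stopping times $S^j\uparrow S$ with $S^j<S$, and $\F_{S-}=\bigvee_j\F_{S^j}$.
\end{itemize}
The notation $(S^j)$ always refers to such a sequence.

Real random variables $\Xi^n$ \emph{converge stably} to a probability kernel $m(\omega,dy)$ if $\E[W\varphi(\Xi^n)]\to\E[W\int\varphi\,dm]$ for all bounded random variables $W$ and all bounded continuous $\varphi$. Every tight sequence has a stably convergent subsequence \cite[Chapter 3]{HL}. If $(\Xi^n)$ is bounded in every $L^p$, then $\varphi$ may have polynomial growth. If all the $\Xi^n$ are measurable for a sub-$\sigma$-field, so is a version of $m$.

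\begin{definition}
$\mathfrak N$ is the set of NBUE laws with mean one, that is, of probability measures $m$ on $[0,\infty)$ such that
\begin{equation}\label{defN}
\int y\,m(dy)=1,\qquad \int(y-x)^+m(dy)\le m((x,\infty))\quad\text{for all }x\ge0 .
\end{equation}
\end{definition}

\begin{remark}\label{var}
Let $m\in\mathfrak N$. Taking $x=0$ shows that $m(\{0\})=0$. The function $\Phi(x)=\int(y-x)^+m(dy)$ satisfies $\Phi(0)=1$ and $\Phi'\le-\Phi$ a.e. Hence $\int y^2m(dy)=2\int_0^\infty\Phi\le2$, that is, $\Var(m)\le1$. Every variance in $[0,1]$ occurs: if $\mathbf e$ is standard exponential and $s\in[0,1]$, the law of $1-s+s\mathbf e$ lies in $\mathfrak N$ and has variance $s^2$.
\end{remark}

\section{Problem presentation}\label{problem}

\subsection{The RBSDE and its modified penalization}

We work with a lower barrier; the upper barrier case follows by changing signs. A solution of the RBSDE is a quadruplet $(Y,Z,K,U)\in\mathcal S^2\times\mathcal H^2\times\mathcal S^2\times\mathcal M^2_\gamma$, with $K$ non-decreasing, $K_0=0$ and $K^*$ predictable, such that
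\begin{equation}\label{rbsde}
\left\{\begin{aligned}
\text{(i)}\ &Y_t=\xi+\int_t^Tf(s,Y_s,Z_s,U_s)ds+K_T-K_t-\int_t^TZ_sdB_s-\int_t^TU_sdM_s,\\
\text{(ii)}\ &Y\ge L,\\
\text{(iii)}\ &\int_0^T(Y_{s-}-L_{s-})dK^*_s+\sum_{0\le s<T}(Y_s-L_s)\Delta_+K_s=0 .
\end{aligned}\right.
\end{equation}

\noindent\textbf{Assumptions on the data.}
\begin{itemize}
\item[\textbf{(H1)}] $\xi\in L^2(\F_T)$.
\item[\textbf{(H2)}] $f$ is progressively measurable, $\int_0^T|f(s,0,0,0)|ds\in L^2$, and
\[
|f(t,y,z,u)-f(t,y',z',u')|\le\mu_t|y-y'|+\theta_t|z-z'|+\nu_t\gamma_t|u-u'|
\]
for some non-negative progressive processes $\mu,\theta,\nu$. With $\alpha^2=\mu+\theta^2+\nu^2\gamma$ and $A_t=\int_0^t\alpha_s^2ds$, we have $A_T\le\kappa$ for a constant $\kappa$.
\item[\textbf{(H3)}] $L\in\mathcal S^2$ and $L_T\le\xi$.
\end{itemize}

\begin{definition}
An \emph{array} is a sequence $(J_n)$ of random sets, each the intersection of $[0,T)$ with a finite union of graphs of stopping times. It is \emph{admissible} if, almost surely, every $t<T$ with $\Delta_+L_t<0$ belongs to $J_n$ for all large $n$.
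\end{definition}

This covers increasing arrays that exhaust the downward right jumps of $L$, as in \cite{KRS,EE}. If $L$ is right-continuous, then $J_n=\emptyset$ is admissible and gives ordinary penalization. The scheme $(Y^n,Z^n,K^n,U^n)$ is defined by \eqref{rbsde}-(i) together with
\begin{equation}\label{scheme}
K^n_t=n\int_0^t(L_s-Y^n_s)^+ds+\sum_{s\in J_n,\,s<t}(L_s-Y^n_{s+})^+ .
\end{equation}
Thus $Y^n_s=Y^n_{s+}\vee L_s$ for $s\in J_n$. Both problems have unique solutions, by Proposition \ref{stab} in the Appendix.

\subsection{The corrector and the multipliers}

Fix an array. For $0\le t\le u\le T$, put
\[
e_n(t,u)=e^{-n(u-t)}\one_{\{J_n\cap[t,u)=\emptyset\}},\qquad
\pi^n_u(ds)=ne_n(s,u)\,ds+\sum_{\rho\in J_n,\,\rho<u}e_n(\rho+,u)\,\delta_\rho(ds).
\]
Then $\pi_u^n$ is a sub-probability measure on $[0,u)$, and
\begin{equation}\label{pi}
\pi^n_u([0,t))=e_n(t,u)-e_n(0,u)\le e^{-n(u-t)} .
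\end{equation}
It is the law of the last point before $u$ in the union of $J_n$ with an independent Poisson process of rate $n$. See \cite{Liang} for the Poisson interpretation of penalization.

Let $\mathcal C$ be the space of predictable processes of the form $C_t=\sum_{0<u\le t}\Delta_-C_u$ with $|C|:=\sum_u|\Delta_-C_u|\in L^2$. For $C\in\mathcal C$, let $R^n=R^n[C]$ be the optional projection of
\[
r^n_t=\sum_{u>t}e_n(t,u)\Delta_-C_u,
\]
and set
\[
Q^n_t=Q^n_t[C]=n\int_0^tR^n_sds+\sum_{s\in J_n,\,s<t}R^n_{s+} .
\]
Note that $R^n_T=0$ and that $R^n=0$ on $J_n$. By (P1),
\begin{equation}\label{dual}
dQ^n\ \text{ is the dual optional projection of }\ q^n:=\sum_u\Delta_-C_u\,\pi^n_u .
\end{equation}
By \eqref{pi}, $r^n_t=C_T-C_t-q^n([t,T))$. Hence, for every stopping time $\eta\le T$,
\begin{equation}\label{pot}
\E[Q^n_T-Q^n_\eta\mid\F_\eta]=\E[C_T-C_\eta\mid\F_\eta]-R^n_\eta .
\end{equation}
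By martingale representation, there is therefore $(z^n,u^n)\in\mathcal H^2\times\mathcal M^2_\gamma$ with
\begin{equation}\label{dec}
R^n=R^n_0+Q^n-C+N^n,\qquad N^n=\int_0^\cdot z^n_sdB_s+\int_0^\cdot u^n_sdM_s .
\end{equation}
All these objects are linear in $C$. Since $N^n_T=C_T-Q^n_T-\E[C_T-Q^n_T\mid\F_0]$, (P2) gives
\begin{equation}\label{bound}
\|Q^n_T[C]\|_2\le2\,\big\||C|\big\|_2,\qquad \|N^n_T[C]\|_2\le3\,\big\||C|\big\|_2 .
\end{equation}

\begin{definition}
Let $S$ be a predictable time with values in $(0,T]$, and let $\I_S=\one_{\llbracket S,T\rrbracket}$. The \emph{multiplier} of $S$ is $\Xi^n(S)=Q^n_T[\I_S]$.
\end{definition}

Every non-decreasing $C\in\mathcal C$ has a representation
\begin{equation}\label{enum}
C=\sum_{i\ge1}k_i\I_{S_i},\qquad k_ik_{i'}=0\ \text{ on }\{S_i=S_{i'}\}\text{ for }i\ne i',
\end{equation}
where $S_i\in(0,T]$ is predictable and $k_i\ge0$ is $\F_{S_i-}$-measurable. Indeed, cover the jumps of $C$ by the disjoint graphs of predictable times $T_i>0$, and take $S_i=T_i\wedge T$ and $k_i=\Delta_-C_{T_i}\one_{\{T_i\le T\}}$. The truncations $C^{(l)}=\sum_{i\le l}(k_i\wedge l)\I_{S_i}$ satisfy $|C-C^{(l)}|\to0$ in $L^2$.

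\begin{lemma}\label{loc}
Let $S\in(0,T]$ be predictable. Write $X^n=R^n[\I_S]$, $Q^n=Q^n[\I_S]$ and $\Xi^n=\Xi^n(S)$.
\begin{enumerate}
\item[(i)] $0\le X^n\le1$. The variable $\Xi^n$ is $\F_{S-}$-measurable, and $\|\Xi^n\|_p\le p$ for $1\le p<\infty$.
\item[(ii)] For fixed $j$, we have $X^n_{S^j}\to0$, $Q^n_{S^j}\to0$ and $\E[\Xi^n\mid\F_{S^j}]\to1$ in every $L^p$, $p<\infty$.
\item[(iii)] If $k$ is bounded and $\F_{S-}$-measurable, then $Q^n_T[k\I_S]-k\Xi^n\to0$ in $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $0\le r^n\le\one_{\llbracket0,S\llbracket}$. So $\Xi^n=Q^n_S$, and $Q^n$ is adapted and left-continuous. The moment bound is (P2).

(ii) By \eqref{pi} and \eqref{dual}, both $\E X^n_{S^j}$ and $\E Q^n_{S^j}$ are at most $\E e^{-n(S-S^j)}$, which tends to $0$. Part (i) upgrades this to every $L^p$. By \eqref{pot}, $\E[\Xi^n\mid\F_{S^j}]=Q^n_{S^j}+1-X^n_{S^j}$.

(iii) Suppose first that $k$ is $\F_{S^j}$-measurable. Then $R^n[k\I_S]=kX^n$ on $\llbracket S^j,T\rrbracket$, and $|R^n[k\I_S]|\le\|k\|_\infty X^n$ everywhere. The difference in (iii) is thus bounded by $2\|k\|_\infty Q^n_{S^j}$, and (ii) applies. In general, replace $k$ by $k'=\E[k\mid\F_{S^j}]$. This changes the difference by at most $2\|k-k'\|_2+4\|k-k'\|_4$ in $L^2$, uniformly in $n$. Now let $j\to\infty$.
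\end{proof}

\begin{lemma}\label{small}
Let $C\in\mathcal C$ be non-decreasing. Then $R^n_\eta\to0$ in $L^2$ for every stopping time $\eta\le T$, and $u^n\to0$ in $\mathcal M^2_\gamma$. Moreover, if $\phi\ge0$ is progressive and $\int_0^T\phi_s^2ds$ is bounded, then
\[
\int_0^T\big(\phi_s^2|R^n_s|+\phi_s|z^n_s|\big)ds\longrightarrow0\quad\text{in }L^2 .
\]
\end{lemma}

\begin{proof}
We have $|r^n_t|\le|C|$ and $r^n_t\to0$ for every $t$. Hence $R^n_\eta\to0$ in $L^2$ and $\E\int\phi^2|R^n|^2ds\le\E\int\phi^2|r^n|^2ds\to0$. With the Cauchy--Schwarz inequality, this settles the claims on $R^n$.

For the other claims, truncation and \eqref{bound} reduce us to $C=k\I_S$ with $k$ bounded. Then $N^n$ is constant after $S$, and $N^n_T$ is bounded in $L^4$ by Lemma \ref{loc}-(i). By the inequalities of Doob and Burkholder--Davis--Gundy (BDG), $\sup_t|N^n_t|^2$ and $[N^n]_T$ are bounded in $L^2$. For fixed $j$, \eqref{dec} and Lemma \ref{loc}-(ii) give $\E[N^n]_{S^j}=\E|N^n_{S^j}|^2\to0$. Splitting at $S^j$, we obtain, with $c$ independent of $n$ and $j$,
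\begin{align*}
\E\Big(\int_0^T\phi_s|z^n_s|ds\Big)^2&\le c\,\E[N^n]_{S^j}+c\,\Big\|\int_{S^j}^S\phi_s^2ds\Big\|_2,\\
\|u^n\|^2_{\mathcal M^2_\gamma}=\E\big[|\Delta_-N^n_\tau|^2\one_{\{\tau\le S\}}\big]&\le\E[N^n]_{S^j}+c\,\PP(S^j<\tau\le S)^{1/2}.
\end{align*}
Let $n\to\infty$ and then $j\to\infty$, and use $\PP(\tau=S)=0$.
\end{proof}

\subsection{Expansion of the scheme}

\begin{theorem}\label{expansion}
Assume \textbf{(H1)}--\textbf{(H3)} and let $(J_n)$ be admissible. Let $R^n,Q^n,z^n$ be associated with $C=K^d$. Then
\begin{equation}\label{exp}
\begin{split}
&\|Y^n-(Y-R^n)\|_{\mathcal S^2}+\|Z^n-(Z-z^n)\|_{\mathcal H^2}\\
&\qquad+\|K^n-(K-K^d+Q^n)\|_{\mathcal S^2}+\|U^n-U\|_{\mathcal M^2_\gamma}\longrightarrow0 .
\end{split}
\end{equation}
Consequently, $Y^n_\eta\to Y_\eta$ in $L^2$ for every stopping time $\eta\le T$, and $Z^n\to Z$ in $L^p(dt\otimes d\PP)$ for $1\le p<2$. Finally, $Y^n\to Y$ in $\mathcal S^2$ if and only if $K^d=0$.
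\end{theorem}

\begin{proof}
In Steps 1 and 2 we take $f=0$.

\paragraph{Step 1: A pathwise inequality.}
Put
\[
G=Y-L\ge0,\qquad P=Y-R^n-Y^n,\qquad F=K^c+K^g+Q^n-K^n,
\]
and $\widetilde N=\int(Z-z^n-Z^n)dB+\int(U-u^n-U^n)dM$. By \eqref{dec},
\begin{equation}\label{Peq}
P_t=F_T-F_t-(\widetilde N_T-\widetilde N_t),\qquad F^d=0 .
\end{equation}
We claim that, as measures on $[0,T)$,
\begin{equation}\label{key}
P\,dF\le G\,dQ^n+(L-Y^n)^+\big(dK^c+\one_{J_n^c}\,dK^g\big).
\end{equation}
We split $dF$ into three parts and use $R^n\ge0$.

The first part is $n\big(R^n-(P+R^n-G)^+\big)ds$, because $L-Y^n=P+R^n-G$. Its density is non-negative if $P<0$, non-positive if $P>G$, and always at most $nR^n$. So its product with $P$ is at most $nGR^nds$.

The second part consists of the atoms at $s\in J_n$. There $R^n_s=0$ and $Y^n_s\ge L_s$, so $P_s\le G_s$. Also $\Delta_+F_s=\Delta_+K_s+R^n_{s+}-\Delta_+K^n_s$. If $P_s<0$, then $Y^n_s>L_s$, so $\Delta_+K^n_s=0$ and $P_s\Delta_+F_s\le0$. If $P_s\ge0$, then \eqref{rbsde}-(iii) gives
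\[
P_s\Delta_+F_s\le G_s(\Delta_+K_s+R^n_{s+})=G_s\Delta_+Q^n_s .
\]

The third part is $dK^c+\one_{J_n^c}dK^g$. It is carried by $\{G=0\}$, by \eqref{rbsde}-(iii) and because $G$ has countably many discontinuities. On that set $P\le L-Y^n$. This proves \eqref{key}.

\paragraph{Step 2: The right-hand side of \eqref{key} vanishes in the limit.}
Let $\Lambda_n$ be its total mass. By \eqref{dual},
\[
\E\int G\,dQ^n=\E\sum_u\Delta_-K_u\int G\,d\pi^n_u .
\]
By \eqref{pi}, $\limsup_n\int G\,d\pi^n_u\le G_{u-}$, and $G_{u-}=0$ whenever $\Delta_-K_u>0$. Since $K_T\sup_tG_t$ is integrable, dominated convergence shows that this expectation tends to $0$.

For the other term we use a lower bound from \cite{EK}. Set
\[
\hat y^n_t=e^{-n(T-t)}\xi+n\int_t^Te^{-n(s-t)}L_sds,\qquad \ell=|\xi|+\sup_t|L_t| .
\]
Integrating $e^{-nt}Y^n_t$ by parts and using $Y^n+(L-Y^n)^+\ge L$, we get $Y^n_\eta\ge\E[\hat y^n_\eta\mid\F_\eta]$ for every stopping time $\eta\le T$. So $(L-Y^n)^+$ is dominated by the optional projection of $|L-\hat y^n|\le2\ell$. The expected mass of the second term of \eqref{key} is therefore at most
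\[
\E\int_0^T|L_s-\hat y^n_s|\,dK^c_s+2\,\E\Big[\ell\sum_{s\notin J_n}\Delta_+K_s\Big].
\]
The first summand tends to $0$, since $\hat y^n_s\to L_{s+}=L_s$ for $dK^c$-a.e.\ $s$. If $\Delta_+K_s>0$, then $L_s=Y_s>Y_{s+}\ge L_{s+}$, so the second summand tends to $0$ by admissibility. Hence $\E\Lambda_n\to0$.

Inequality \eqref{ito} of the Appendix, with $\beta=0$, and \eqref{key} give
\[
P_t^2+[\widetilde N]_T-[\widetilde N]_t\le2\Lambda_n-2\int_t^TP_{s-}d\widetilde N_s .
\]
Thus $\E[\widetilde N]_T\le2\E\Lambda_n$, and BDG yields $\|P\|^2_{\mathcal S^2}\le c\,\E\Lambda_n$. By \eqref{Peq}, also $\|F\|_{\mathcal S^2}\to0$. Since $u^n\to0$ by Lemma \ref{small}, \eqref{exp} holds for $f=0$.

\paragraph{Step 3: General driver.}
Let $g_s=f(s,Y_s,Z_s,U_s)$, and let $(\bar Y^n,\bar Z^n,\bar K^n,\bar U^n)$ be the scheme with driver $g$. Adding $\int_0^\cdot g_sds$ to $Y$, $\bar Y^n$ and $L$ reduces this driver to zero and leaves the other components unchanged. So \eqref{exp} holds for the barred scheme. This scheme also solves the penalized equation with driver $f+h^n$, where
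\[
h^n_s=f(s,Y_s,Z_s,U_s)-f(s,\bar Y^n_s,\bar Z^n_s,\bar U^n_s).
\]
By \textbf{(H2)} and the Cauchy--Schwarz inequality,
\[
\Big\|\int_0^T|h^n_s|ds\Big\|_2\le\Big\|\int_0^T\big(\mu_sR^n_s+\theta_s|z^n_s|\big)ds\Big\|_2+o(1).
\]
This tends to $0$ by Lemma \ref{small} with $\phi=\alpha$. The estimate \eqref{stabest} now gives \eqref{exp}.

\paragraph{Step 4: Consequences.}
By Lemma \ref{small}, $R^n_\eta\to0$ in $L^2$ and $z^n\to0$ in $L^1(dt\otimes d\PP)$. By \eqref{bound}, $z^n$ is bounded in $\mathcal H^2$. This gives the two stated convergences. If $K^d=0$, then $R^n=0$ and $Y^n\to Y$ in $\mathcal S^2$. Conversely, at a predictable time $S$ we have $\Delta_-Y^n_S=0$ and $\Delta_-Y_S=-\Delta_-K_S$. So uniform convergence forces $K^d=0$.
\end{proof}

\section{Limit laws and the error in $\mathcal H^2$}\label{laws}

\subsection{The error formula}

\begin{proposition}\label{nbue}
Let $(J_n)$ be an array and $S\in(0,T]$ a predictable time. If $\Xi^n(S)$ converges stably to $m$ along a subsequence, then $m(\omega,\cdot)\in\mathfrak N$ almost surely.
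\end{proposition}

\begin{proof}
We use the notation of Lemma \ref{loc}. The kernel $m$ is $\F_{S-}$-measurable, so by (P3) it suffices to test against bounded $\F_{S^j}$-measurable variables $W\ge0$. Lemma \ref{loc}-(ii) gives $\E[W\Xi^n]\to\E W$. Hence $m$ has mean one.

Let $x>0$ and $\eta=\inf\{t<T:Q^n_{t+}>x\}\wedge T$. Since $Q^n$ is left-continuous, $Q^n_\eta\le x$ and $\{\Xi^n>x\}=\{\eta<T\}$. By \eqref{pot}, $\E[Q^n_T-Q^n_\eta\mid\F_\eta]\le1$. Therefore
\[
\E\big[W(\Xi^n-x)^+\one_{\{\eta\ge S^j\}}\big]\le\E\big[W\one_{\{S^j\le\eta<T\}}(Q^n_T-Q^n_\eta)\big]\le\E\big[W\one_{\{\Xi^n\ge x\}}\big].
\]
Moreover $\PP(\eta<S^j)\le\PP(Q^n_{S^j}>x)\to0$. Passing to the limit, with the portmanteau theorem on the right, we get $\int(y-x)^+m(dy)\le m([x,\infty))$ a.s. This holds simultaneously for all rational $x>0$. Decreasing limits in $x$ give \eqref{defN}.
\end{proof}

\begin{theorem}\label{energy}
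Assume \textbf{(H1)}--\textbf{(H3)} and let $(J_n)$ be admissible. Write $K^d=\sum_ik_i\I_{S_i}$ as in \eqref{enum}.
\begin{enumerate}
\item[(i)] We have
\[
\lim_{l\to\infty}\limsup_{n\to\infty}\Big\|K^n_T-K_T-\sum_{i\le l}(k_i\wedge l)\big(\Xi^n(S_i)-1\big)\Big\|_2=0 .
\]
\item[(ii)] Every subsequence has a further subsequence along which each $\Xi^n(S_i)$ converges stably, to an $\mathfrak N$-valued kernel $m_i$. Along any such subsequence,
\begin{equation}\label{formula}
\lim\|Z^n-Z\|^2_{\mathcal H^2}=\lim\E|K^n_T-K_T|^2=\sum_i\E\big[k_i^2\Var(m_i)\big].
\end{equation}
\item[(iii)] $\displaystyle\limsup_{n\to\infty}\|Z^n-Z\|^2_{\mathcal H^2}\le\E\sum_{0<t\le T}(\Delta_-K_t)^2$.
\item[(iv)] $Z^n\to Z$ in $\mathcal H^2$ if and only if $\Xi^n(S_i)\to1$ in probability on $\{k_i>0\}$ for every $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Xi^n_i=\Xi^n(S_i)$.

\paragraph{Step 1: Reduction to the multipliers.}
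By Theorem \ref{expansion}, $K^n_T-K_T$ differs from $Q^n_T[K^d]-K^d_T$ by $o(1)$ in $L^2$. Replace $K^d$ by its truncation, using \eqref{bound}, and apply Lemma \ref{loc}-(iii) to each term. This proves (i).

Next, $N^n_T=K^d_T-Q^n_T-R^n_0$, while $R^n_0\to0$ and $u^n\to0$ by Lemma \ref{small}. So Theorem \ref{expansion} gives
\begin{equation}\label{iso}
\|Z^n-Z\|_{\mathcal H^2}=\|N^n_T\|_2+o(1)=\|K^n_T-K_T\|_2+o(1).
\end{equation}

\paragraph{Step 2: Different jumps are asymptotically orthogonal.}
Fix $l$ and $i\ne i'$, and put $k=k_i\wedge l$ and $k'=k_{i'}\wedge l$. We claim that
\[
\E\big[kk'(\Xi^n_i-1)(\Xi^n_{i'}-1)\big]\to0 .
\]
By \eqref{enum} and symmetry, it suffices to treat the event $\{S_i<S_{i'}\}$. The variables
\[
W_j=k\,\one_{\{S_i\le S_{i'}^j\}}\,\E[k'\mid\F_{S^j_{i'}}]
\]
converge boundedly to $kk'\one_{\{S_i<S_{i'}\}}$. By the uniform moment bounds, it is enough to prove the claim with $W_j$ in place of $kk'$, for fixed $j$. Now $W_j(\Xi^n_i-1)$ is $\F_{S^j_{i'}}$-measurable and bounded in $L^2$, and $\E[\Xi^n_{i'}-1\mid\F_{S^j_{i'}}]\to0$ in $L^2$ by Lemma \ref{loc}-(ii). The claim follows.

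\paragraph{Step 3: Conclusion.}
The subsequences in (ii) exist by tightness and a diagonal argument, and $m_i\in\mathfrak N$ by Proposition \ref{nbue}. By Step 2, the second moment of the sum in (i) converges along such a subsequence to $\sum_{i\le l}\E[(k_i\wedge l)^2\Var(m_i)]$. Letting $l\to\infty$ and using (i) and \eqref{iso}, we obtain \eqref{formula}. Remark \ref{var} then gives (iii).

Finally, the right-hand side of \eqref{formula} vanishes exactly when $m_i=\delta_1$ on $\{k_i>0\}$ for all $i$. This means that $\Xi^n_i\to1$ in probability on that event, along the subsequence. The subsequence principle yields (iv).
\end{proof}

\subsection{Every NBUE law with mean one occurs}

\begin{theorem}\label{universal}
Let $J_n=\emptyset$. There is a predictable time $S\in(0,T)$ of the Brownian filtration such that, for every $m\in\mathfrak N$, a subsequence of $\Xi^n(S)$ converges stably to the constant kernel $m$.

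For $\xi=0$, $f=0$ and $L=\one_{\llbracket0,S\llbracket}$, we have $K=\I_S$, and the set of limit points of $\|Z^n-Z\|^2_{\mathcal H^2}$ is $[0,1]$. In particular, equality holds in Theorem \ref{energy}-(iii).
\end{theorem}

\begin{proof}
We realize one law approximately at one scale, and then concatenate the scales.

\paragraph{Step 1: Finite approximation.}
Let $\zeta$ have law $m\in\mathfrak N$, and let $0<\delta<1/2$. Put
\[
\zeta'=(1-2\delta)(\zeta\wedge\delta^{-1}),\qquad \zeta_\delta=\delta\lceil\zeta'/\delta\rceil .
\]
Then $\zeta_\delta\to\zeta$ in $L^1$ as $\delta\to0$, and $\zeta_\delta$ takes finitely many values $0<a_1<\dots<a_d$, each with positive probability. For $0\le a<a_d$, let
\[
p(a)=\PP(\zeta_\delta>a),\qquad \Phi(a)=\E(\zeta_\delta-a)^+,\qquad \varrho=\Phi/p .
\]
With $a'=\delta\lfloor a/\delta\rfloor$, we have $\{\zeta_\delta>a\}=\{\zeta'>a'\}$. So \eqref{defN} gives
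\[
\varrho(a)\le\delta+\E[\zeta'-a'\mid\zeta'>a']\le1-\delta .
\]

\paragraph{Step 2: A change of time.}
Define $\mathsf t(a)=\int_0^a(1-\varrho(b))^{-1}db$ on $[0,a_d]$, and let $\mathsf a$ be its inverse. From $\Phi'=-p$ and $\mathsf t'\varrho+1=\mathsf t'$ we get $(e^{-\mathsf t}\Phi)'=-e^{-\mathsf t}\mathsf t'p$ a.e. Hence
\[
\E\big[e^{-\mathsf t(\zeta_\delta)}\one_{\{\zeta_\delta>a\}}\big]
=e^{-\mathsf t(a)}p(a)-\int_a^{a_d}e^{-\mathsf t}\,\mathsf t'p\,db
=e^{-\mathsf t(a)}\big(p(a)-\Phi(a)\big).
\]
Thus any variable $\vartheta$ with the law of $\mathsf t(\zeta_\delta)$ satisfies
\begin{equation}\label{clock}
\E\big[e^{-(\vartheta-t)}\mid\vartheta>t\big]=1-\varrho(\mathsf a(t))=\mathsf a'(t)\quad\text{for a.e. }t<\mathsf t(a_d).
\end{equation}

\paragraph{Step 3: Brownian realization.}
Let $w$ be a Brownian motion in some filtration $(\mathcal G_t)$. Put $t_0=0$ and $t_i=\mathsf t(a_i)$, and choose $h>0$ smaller than $\delta/d$ and than every $t_i-t_{i-1}$. Choose thresholds $c_i\in[-\infty,\infty)$ such that
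\[
\PP(w_{t_i}-w_{t_i-h}>c_i)=\PP(\zeta_\delta=a_i\mid\zeta_\delta\ge a_i).
\]
Let $\vartheta$ be the first $t_i$ with $w_{t_i}-w_{t_i-h}>c_i$. It is a positive bounded stopping time, and $\mathsf a(\vartheta)$ has the law of $\zeta_\delta$.

If $t\notin\bigcup_i(t_i-h,t_i)$, the increments tested after $t$ are independent of $\mathcal G_t$. So on $\{\vartheta>t\}$, the variable $\E[e^{-(\vartheta-t)}\mid\mathcal G_t]$ equals the left-hand side of \eqref{clock}. The excluded intervals have total length at most $\delta$, and $\mathsf a'\le1$. Therefore
\begin{equation}\label{block}
\int_0^\vartheta\E\big[e^{-(\vartheta-t)}\mid\mathcal G_t\big]dt\ge\mathsf a(\vartheta)-\delta .
\end{equation}

\paragraph{Step 4: Concatenation.}
The set $\mathfrak N$ is separable for the Wasserstein distance of order one. Choose a sequence $(m_j)$ in $\mathfrak N$ that has every element of $\mathfrak N$ as a limit point. Apply Steps 1--3 to $m_j$, with $\delta\le1/j$ so small that $\|\zeta_\delta-\zeta\|_1\le1/j$. This gives a function $\mathsf a_j$ and a stopping rule $\vartheta_j$, bounded by a constant $b_j$. Choose increasing integers $n_j$ with
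\[
\sum_jb_j/n_j<T,\qquad n_j\sum_{i>j}b_i/n_i\le1/j .
\]
Set $S^0=0$ and, recursively,
\[
w^j_t=\sqrt{n_j}\,\big(B_{S^{j-1}+t/n_j}-B_{S^{j-1}}\big)\quad(t\le b_j),\qquad S^j=S^{j-1}+\vartheta_j(w^j)/n_j .
\]
These times announce $S=\lim_jS^j<T$. By \textbf{(H)}, $w^j$ is a Brownian motion for the filtration $(\F_{S^{j-1}+t/n_j})_t$. So $\chi_j=\mathsf a_j(\vartheta_j(w^j))$ is independent of $\F_{S^{j-1}}$, and its law is within $1/j$ of $m_j$.

In the integral defining $\Xi^{n_j}(S)$, keep only the interval $[S^{j-1},S^j]$. Since $n_j(S-S^j)\le1/j$, \eqref{block} gives
\[
\Xi^{n_j}(S)\ge e^{-1/j}(\chi_j-1/j).
\]
As $\E\,\Xi^{n_j}(S)\le1$ and $\E\chi_j\to1$, it follows that $\|\Xi^{n_j}(S)-\chi_j\|_1\to0$.

Take a subsequence along which $m_j\to m$. By independence, $\E[W\varphi(\chi_j)]\to\E[W]\int\varphi\,dm$ for bounded continuous $\varphi$ and bounded $\F_{S^i}$-measurable $W$. This extends to all bounded $W$, by (P3) and because $\chi_j$ is $\F_{S-}$-measurable. The first assertion follows.

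For the stated data, the solution is $(L,0,\I_S,0)$. The second assertion now follows from Theorem \ref{energy} and Remark \ref{var}.
\end{proof}

\subsection{Restoring convergence}

The arrays of \cite{KRS,EE} are built from the right jumps of the barrier. Convergence in $\mathcal H^2$ is recovered if they also anticipate its predictable left jumps.

\begin{theorem}\label{repair}
Let $L\in\mathcal S^2$ and let $(J_n)$ be admissible. There is an admissible array $J'_n\supset J_n$ such that, for all $(\xi,f)$ for which \textbf{(H1)}--\textbf{(H3)} hold, the scheme built on $(J_n')$ satisfies $(Z^n,U^n)\to(Z,U)$ in $\mathcal H^2\times\mathcal M^2_\gamma$.
\end{theorem}

\begin{proof}
Exhaust the left jumps of $L$ by stopping times and take their accessible parts. This gives predictable times $T_i\in(0,T]\cup\{\infty\}$, with disjoint graphs, such that $\{\Delta_-L_S\ne0\}\subset\bigcup_i\{S=T_i\}$ a.s.\ for every predictable $S\in(0,T]$. Put $S_i=T_i\wedge T$ and $D_i=\{T_i\le T\}$.

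If $\Delta_-K_S>0$ at a predictable time $S$, then $L_S\le Y_S<Y_{S-}=L_{S-}$. So, whatever $(\xi,f)$, the process $K^d$ has a representation \eqref{enum} with these $S_i$ and with $k_i=0$ off $D_i$.

Let $(T_i^j)_j$ announce $T_i$, the filtration being constant after $T$. Fix $n$ and put
\[
J_{n,j}=J_n\cup\big(\{T^j_1,\dots,T^j_n\}\cap[0,T)\big).
\]
Denote the corresponding objects by $\pi^{n,j}$ and $Q^{n,j}$, and let $i\le n$. On $D_i$, for large $j$, the last point of $J_{n,j}$ before $T_i$ is $T_i^j$, because $J_n$ is finite and the graphs are disjoint. The measure $\pi^{n,j}_{S_i}$ then gives this point the mass $e^{-n(T_i-T_i^j)}$, which tends to $1$. Off $D_i$, we have $T_i^j\ge T$ for large $j$. Hence the total variation of
\[
\one_{D_i}\pi^{n,j}_{S_i}-\one_{\{T_i^j<T\}}\delta_{T_i^j}
\]
tends to $0$ boundedly as $j\to\infty$. The second measure is optional, and its mass tends to $\one_{D_i}$. By \eqref{dual} and (P2), we can choose $j(n)$ such that
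\[
\big\|Q^{n,j(n)}_T[\one_{D_i}\I_{S_i}]-\one_{D_i}\big\|_2\le1/n\quad\text{for all }i\le n .
\]
Take $J'_n=J_{n,j(n)}$. By Lemma \ref{loc}-(iii), $\one_{D_i}(\Xi^n(S_i)-1)\to0$ in $L^2$ for every $i$. Theorems \ref{expansion} and \ref{energy}-(iv) complete the proof.
\end{proof}

\section{Application: first passage default}\label{appli}

Consider a firm value process
\begin{equation}\label{firm}
V_t=V_0+\int_0^tb_sds+\int_0^t\sigma_sdB_s,\qquad V_0>0,
\end{equation}
where $b$ is progressive with bounded paths, and $\sigma$ is adapted, continuous and nowhere zero. The time $S=\inf\{t:V_t=0\}\wedge T$ is predictable, and the default event $D=\{V_S=0\}$ belongs to $\F_{S-}$.

Let $m_*$ be the law of the exit time of planar Brownian motion from the disc of radius $\sqrt2$ centred at its starting point. Its Laplace transform is
\[
\frac1{I_0(2\sqrt\lambda)}=\Big(\sum_{l\ge0}\frac{\lambda^l}{(l!)^2}\Big)^{-1}=1-\lambda+\tfrac34\lambda^2+O(\lambda^3).
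\]
So $m_*$ has mean $1$ and variance $1/2$.

\begin{theorem}\label{passage}
Let $J_n=\emptyset$, and let $V$, $S$ and $D$ be as above. Then $\Xi^n(S)$ converges stably to $m_*$ on $D$. That is, for every bounded random variable $W$ and every $\lambda\ge0$,
\[
\E\big[W\one_De^{-\lambda\Xi^n(S)}\big]\longrightarrow\frac{\E[W\one_D]}{I_0(2\sqrt\lambda)} .
\]
\end{theorem}

\begin{proof}
We compare the multiplier with an explicit functional of $V$.

\paragraph{Step 1: Freezing the volatility.}
Fix $\varepsilon\in(0,1/4)$ and $j\ge1$. Put $v=|\sigma_{S^j}|$ and
\[
\rho=\rho_j=S\wedge\inf\big\{t\ge S^j:\ |\sigma_t^2/v^2-1|>\varepsilon\ \text{ or }\ |b_t|>jv\big\}.
\]
The assumptions on $b$ and $\sigma$ give $\PP(\rho_j<S)\to0$ as $j\to\infty$. On $[S^j,\rho]$, let $x_t=\exp(-\sqrt{2n}\,V_t/v)\in(0,1]$. By It\^o's formula,
\[
dx_t=n(1+a_t)x_tdt-\sqrt{2n}\,\frac{\sigma_t}{v}\,x_tdB_t,\qquad a_t=\frac{\sigma_t^2}{v^2}-1-\sqrt{\frac2n}\,\frac{b_t}v .
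\]
For $n\ge2j^2/\varepsilon^2$, we have $|a|\le2\varepsilon$ on $[S^j,\rho)$. Set $\widetilde\Xi^n=n\int_{S^j}^\rho x_tdt$. Taking expectations gives $(1-2\varepsilon)\E\widetilde\Xi^n\le1$, so $\E\widetilde\Xi^n\le2$. As $n\to\infty$, we have $x_{S^j}\to0$, and $x_\rho\to\one_D$ on $\{\rho=S\}$.

\paragraph{Step 2: Comparison with the multiplier.}
On $\{S^j\le t<\rho\}$, integration by parts gives
\[
x_t=\E\Big[e^{-n(\rho-t)}x_\rho-n\int_t^\rho e^{-n(s-t)}a_sx_sds\ \Big|\ \F_t\Big].
\]
On the other hand, $R^n_t[\one_D\I_S]=\E[e^{-n(S-t)}\one_{D\cap\{t<S\}}\mid\F_t]$. Subtract, integrate against $n\,dt$ and apply Fubini's theorem:
\begin{align*}
\E\big|Q^n_T[\one_D\I_S]-\widetilde\Xi^n\big|
&\le\E\int_0^Tn\big|e^{-n(S-t)}\one_{D\cap\{t<S\}}-e^{-n(\rho-t)}x_\rho\one_{\{S^j\le t<\rho\}}\big|dt\\
&\qquad+2\varepsilon\,\E\widetilde\Xi^n .
\end{align*}
The integral is at most $2$. On $\{\rho=S\}$ it is at most $e^{-n(S-S^j)}+|\one_D-x_S|$, which tends to $0$. With Lemma \ref{loc}-(iii), we obtain
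\begin{equation}\label{close}
\limsup_n\E\big|\one_D\Xi^n(S)-\widetilde\Xi^n\big|\le2\,\PP(\rho_j<S)+4\varepsilon .
\end{equation}

\paragraph{Step 3: The Laplace transform.}
The function $\psi(x)=\sum_l(\lambda x)^l/(l!)^2$ satisfies $x\psi''+\psi'=\lambda\psi$, and $\psi',\psi''\ge0$ on $[0,1]$. Hence the drift of $\psi(x_t)\exp(-\lambda n\int_{S^j}^tx_sds)$ is bounded in absolute value by
\[
nx_t\,\big|a_t\psi'(x_t)+(\sigma_t^2/v^2-1)x_t\psi''(x_t)\big|\le2\varepsilon\lambda\psi(1)\,nx_t .
\]
Let $W$ be $\F_{S^i}$-measurable, with $i\le j$ and $|W|\le1$. Then
\[
\Big|\E\big[W\big(\psi(x_\rho)e^{-\lambda\widetilde\Xi^n}-\psi(x_{S^j})\big)\big]\Big|\le4\varepsilon\lambda\psi(1).
\]
Use $\psi(0)=1$, the limits in Step 1 and \eqref{close}. For a constant $c_\lambda$ depending only on $\lambda$, we get
\[
\limsup_n\Big|\E\big[W\one_D\big(\psi(1)e^{-\lambda\Xi^n(S)}-1\big)\big]\Big|\le c_\lambda\big(\varepsilon+\PP(\rho_j<S)\big).
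\]
Letting $j\to\infty$ and then $\varepsilon\to0$ shows that the left-hand side is zero. The factor multiplying $W$ is bounded and $\F_{S-}$-measurable, so by (P3) the conclusion extends to every bounded $W$. Finally, $\psi(1)=I_0(2\sqrt\lambda)$.
\end{proof}

\begin{corollary}\label{half}
Assume \textbf{(H1)}--\textbf{(H3)}, with $L$ right-continuous and $J_n=\emptyset$. Suppose that every left jump of $K$ occurs at the first zero of one of countably many processes satisfying the conditions of \eqref{firm}. Then
\[
\lim_{n\to\infty}\E\int_0^T|Z^n_s-Z_s|^2ds=\frac12\,\E\sum_{0<t\le T}(\Delta_-K_t)^2 .
\]
\end{corollary}

\begin{proof}
Let $(S_i,D_i)$ correspond to the $i$-th process. Assign each jump of $K$ to the least $i$ such that $D_i$ holds and the jump occurs at $S_i$. The graphs of the first zeros are predictable sets, so this gives a representation \eqref{enum} with $k_i=0$ off $D_i$. By Theorem \ref{passage}, $m_i=m_*$ on $D_i$ along every subsequence in Theorem \ref{energy}-(ii). Now apply \eqref{formula}.
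\end{proof}

\begin{example}\label{digital}
Take $f=0$, $J_n=\emptyset$ and $\xi=L_T$, and consider a payoff equal to one until default.

If default occurs at $\tau$, then $L=1-H$. The solution has $Y=L$ and $K=\int_0^\cdot\gamma_sds$. Since $K^d=0$, all four components of the scheme converge in norm.

If default occurs at the first zero $S$ of $V=1+B$, then $L=1-\one_D\I_S$, and the solution is $(L,0,\one_D\I_S,0)$. So $Z=0$, while Corollary \ref{half} gives
\[
\E\int_0^T|Z^n_s|^2ds\longrightarrow\frac12\,\PP\Big(\min_{t\le T}B_t\le-1\Big)>0 .
\]
Moreover, $L_{S-}-Y^n_{S-}=1$ on $D$ for every $n$.

The upper barrier $-L$ satisfies the hypotheses of \cite{EE}. The array used there reduces to the times $0$ and $T$, which do not affect the scheme on $(0,T]$. Hence Lemma 3 of \cite{EE}, and the convergences of $Y^n$ in $\mathcal S^2$ and of $Z^n$ in $\mathcal H^2$ deduced from it, do not hold for this barrier.
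\end{example}

\appendix
\section*{Appendix: Well-posedness and stability}

Suppose that $P_t=\int_t^Th_sds+F_T-F_t-(N_T-N_t)$, where $N$ is a square integrable martingale and $F$ is an optional finite variation process with $F^*$ predictable. Then $N$ and $F^*$ have no common jumps. Apply It\^o's formula for regulated processes \cite[Theorem A.1]{KRS} to $e^{\beta A}P^2$, and drop the squared jumps of $F$. For $\beta\ge0$, this gives
\begin{equation}\label{ito}
\begin{split}
&e^{\beta A_t}P_t^2+\beta\int_t^Te^{\beta A_s}P_s^2dA_s+\int_t^Te^{\beta A_s}d[N]_s\\
&\quad\le2\int_t^Te^{\beta A_s}\big(P_sh_sds+P_{s-}dF^*_s-P_{s-}dN_s\big)+2\sum_{t\le s<T}e^{\beta A_s}P_s\Delta_+F_s .
\end{split}
\end{equation}

\begin{proposition}\label{stab}
Under \textbf{(H1)}--\textbf{(H3)}, the RBSDE \eqref{rbsde} and, for any array, the scheme \eqref{scheme} have unique solutions. Let $h$ be progressive with $\int_0^T|h_s|ds\in L^2$. The difference between the $n$-th schemes with drivers $f$ and $f+h$ satisfies
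\begin{equation}\label{stabest}
\|\delta Y\|_{\mathcal S^2}+\|\delta Z\|_{\mathcal H^2}+\|\delta K\|_{\mathcal S^2}+\|\delta U\|_{\mathcal M^2_\gamma}\le c_\kappa\Big\|\int_0^T|h_s|ds\Big\|_2,
\end{equation}
where $c_\kappa$ depends only on $\kappa$.
\end{proposition}

\begin{proof}
A driver $g$ that does not depend on $(y,z,u)$ is reduced to zero by adding $\int_0^\cdot g_sds$. The RBSDE is then solved by the Snell envelope of $L\one_{[0,T)}+\xi\one_{\{T\}}$ and its Mertens decomposition. This is \cite[Theorem 3.1]{G20}, which holds in a general filtration for optional barriers with square integrable supremum. The scheme is solved backward between consecutive points of $J_n$, where it is a Lipschitz BSDE.

Take two solutions of the same problem, with the same $\xi$ and $L$ but possibly different drivers. Then $\delta Y_{s-}\,d\delta K^*_s\le0$ and $\delta Y_s\,\Delta_+\delta K_s\le0$. For the RBSDE this follows from \eqref{rbsde}-(ii) and (iii). For the scheme it follows because the penalty is monotone and because, on $J_n$, $Y^n\ge L$ with equality where $\Delta_+K^n>0$. So the terms containing $F=\delta K$ can be dropped from \eqref{ito}. Also, \textbf{(H2)} gives, for every real $x$,
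\[
2|x|\,|f(s,y,z,u)-f(s,y',z',u')|\le2\alpha_s^2x^2+\tfrac12\big(\alpha_s^2|y-y'|^2+|z-z'|^2+\gamma_s|u-u'|^2\big).
\]
Take $\beta=3$ in \eqref{ito}. The Picard map then contracts the squared norm
\[
\|(y,z,u)\|^2=\E\int_0^Te^{3A_s}\big(\alpha_s^2y_s^2+z_s^2+\gamma_su_s^2\big)ds
\]
by the factor $1/2$. This proves existence and uniqueness.

For the drivers $f$ and $f+h$, the same inequalities give
\[
\tfrac12\|(\delta Y,\delta Z,\delta U)\|^2\le2e^{3\kappa}\|\delta Y\|_{\mathcal S^2}\Big\|\int_0^T|h_s|ds\Big\|_2 .
\]
Taking the supremum in \eqref{ito} and using BDG bounds $\|\delta Y\|^2_{\mathcal S^2}$ by the same right-hand side, up to a constant depending on $\kappa$. This proves \eqref{stabest} for $(\delta Y,\delta Z,\delta U)$. The bound on $\delta K$ then follows from the equation.
\end{proof}

\end{document}
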